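# Sparse Linear Regression via Pathwise Cyclic Coordinate Descent: Dimension-Free Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic coordinate descent with warm starts, the algorithm behind glmnet, SparseNet and ncvreg, for estimating an $s$-sparse vector in $\mathbb R^d$ from $N$ observations with the Lasso, MCP or SCAD penalty. Existing high-dimensional guarantees replace the cyclic rule, because a cyclic pass might activate too many coordinates. We prove that no modification is needed.

Under restricted strong convexity and smoothness, with constants $\mu$ and $L$, each penalty level is solved to statistical precision in $O(\kappa L\log^2(2s/\mu))$ passes, where $\kappa=L/\mu$. This holds for every order of the coordinates, and the iterates stay sparse. Under a sparse eigenvalue condition of order $\kappa s$, convergence to the exact solution is linear. The best earlier guarantee for a pathwise coordinate method needs order $\kappa^2s$, and its bound on the number of passes grows at least linearly in $s$. For isotropic Gaussian designs with $N\gtrsim s\log d$, a constant number of passes per level suffices. On these designs we also prove that a cold start can need exponentially more passes than the whole path. The analysis builds on an idea from decentralized gradient tracking: a dense gradient error has to be controlled only along sparse directions.

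## 1 Introduction

Penalized least squares is the standard way to fit a linear model with many more predictors than observations. The fit is commonly computed by coordinate descent on a decreasing grid of penalty levels, each level being started from the output of the previous one. This is the scheme used by glmnet for the Lasso [6, 7], and by SparseNet and ncvreg for concave penalties [2, 14].

High-dimensional convergence theory has mostly been developed for other algorithms. Projected and proximal gradient methods converge at rates that do not deteriorate with the dimension [1, 24, 25], and so does a coordinate method with a greedy selection rule [28]. This paper treats the ordinary cyclic rule.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $e_j$ for the standard basis vectors. A vector is $q$-sparse if it has at most $q$ nonzero entries. For $A\subseteq[d]=\{1,\dots,d\}$, the set $\mathbb R^A$ consists of the vectors supported in $A$. For $H\succeq0$, let $\|u\|_H^2=u^\top Hu$. The letters $c,C$ denote positive universal constants whose values may change.

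### 1.2 Sparse linear regression by pathwise coordinate descent

Consider the model
$$y=X\theta^*+n,\tag{1}$$
where $X\in\mathbb R^{N\times d}$ and $\theta^*$ is $s$-sparse, $s\ge1$, with support $S$. The columns are standardized, so $H=X^\top X/N$ has unit diagonal. For a penalty $p_\lambda$, the objective is
$$F_\lambda(\theta)=\mathcal L(\theta)+\sum_{j=1}^dp_\lambda(\theta_j),\qquad \mathcal L(\theta)=\frac1{2N}\|y-X\theta\|^2.\tag{2}$$

An *update* minimizes $F_\lambda$ exactly over one coordinate. A *run* is a sequence of updates of distinct coordinates. A *sweep over $A$* is a run that visits exactly the coordinates in $A$, where $A$ contains the support of the starting point $\theta$. The sweep is *full* if $A$ also contains every $j$ with $|\nabla_j\mathcal L(\theta)|>\lambda$. A pass over $[d]$ is a full sweep and costs $O(Nd)$ operations.

Pathwise coordinate descent (PCD) uses a grid
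$$\lambda_0\ge\|\nabla\mathcal L(0)\|_\infty,\qquad \lambda_{k-1}=(1+\delta_k)\lambda_k,\qquad 0<\delta_k\le1,\qquad k=1,\dots,K.\tag{3}$$
Stage $0$ outputs $0$. Stage $k$ performs sweeps on $F_{\lambda_k}$, starting from the output of stage $k-1$. The sets and orders may depend on the data and may change at every sweep. This covers plain cycling and active-set cycling [7]. It also covers strong-rule screening [22], since a sweep that follows a check of the optimality conditions and includes all violators is full.

Zhao, Liu and Zhang [28] gave the first high-dimensional theory for this framework. They identified an obstacle: the cyclic rule imposes no limit on the number of coordinates that one pass activates, so restricted strong convexity could be lost. They therefore changed the rule. The question left open is whether PCD itself stays sparse and converges at a dimension-free linear rate. We show that it does.

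### 1.3 Major contributions

In this summary the concavity of the penalty is at most $1/2$, and $\mu,L,\kappa$ are the restricted constants of Sec. 2.1.

**(i) Statistical-computational guarantees.** Let $Q=O(\kappa L\log^2(2s/\mu))$. PCD reaches statistical precision at every grid point within a total of
$$2K+O\big(Q\log(\lambda_0/\lambda_K)\big)\tag{4}$$
full sweeps. The design condition has the same form as the one used for projected gradient descent in [1]. Under a sparse eigenvalue condition of order $\kappa s$, another $O(Q\log(1/\varepsilon))$ full sweeps give accuracy $\varepsilon$. Active-set loops converge at the same rate. Every sweep ends with $O(Qs)$ nonzero entries.

**(ii) Random designs and the role of warm starts.** For isotropic or autoregressive Gaussian designs with $N\gtrsim s\log d$, one can take $Q=O(1)$. On an isotropic family for which the whole path takes $O(\log d)$ sweeps, a cold start at the last penalty level needs $\Omega(d^{1/4}/\sqrt{\log d})$ sweeps.

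**(iii) Technical novelties.** The starting point is due to Maros, Scutari, Sun and Cheng [13]. In decentralized regression, the error of a tracked gradient has a norm that grows with $d$. They bound only its inner products with approximately sparse vectors. We treat the coordinates as $d$ agents, each acting on a partial derivative that is out of date by the end of the sweep. Three further steps are needed.

**(a)** *A restricted bound on the tracking error.* Here the error is a triangular truncation of $H$ applied to the step, and restricted smoothness does not directly control truncations. Proposition 12 bounds it by splitting the triangle according to $\ell_1$ mass. The only loss is a dimension-free logarithm, which does not multiply the tolerance terms.

**(b)** *Activation forces progress.* Testing the error against the signs of the activated coordinates shows that a run can activate many coordinates only if it moves far, and hence lowers the objective (Proposition 13). No individual update has to be large.

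**(c)** *A two-sweep contraction.* Either one of two consecutive sweeps moves far, or the second joins two sparse points. The optimality gap contracts in both cases (Proposition 14).

| Method | Coordinate rule | Order of sparse eigenvalues | Bound on passes per stage |
|---|---|---|---|
| Proximal gradient homotopy, Lasso [25] | none (full gradient) | $\kappa s$ | $\kappa$, up to logarithms |
| PICASSO [28] | greedy | $\kappa^2s$ | at least linear in $s$ |
| PCD (this paper) | cyclic, any order | $\kappa s$ | $O(\kappa L\log^2(2s/\mu))$ |

*Table 1: Pathwise methods with linear convergence to an exact solution. A pass costs $O(Nd)$ operations.*

### 1.4 Related works

**Cyclic coordinate descent without a statistical model.** Convergence is classical [21], and sublinear rates are given in [19]. Linear rates are known under strong convexity [11, 20], after the support has been identified [9], and through the Kurdyka–Łojasiewicz property [8]. These results do not give a global dimension-free rate when $d>N$. For positive definite quadratics with unit diagonal, Sun and Ye [20] prove an upper bound of order $\kappa L\log^2d\,\log(1/\varepsilon)$ sweeps and a lower bound of order $\kappa L\log(1/\varepsilon)$. There $L$ and $\kappa$ are the global constants.

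**First-order algorithms in high dimension.** Linear convergence under restricted curvature is established in [1, 12] for gradient methods, in [24, 25] for their pathwise versions, and in [13] for gradient tracking. The recent work [3] expresses proximal gradient rates through conditions restricted to the trajectory. We take the continuation framework and the optimality-residual test from [25]. Our class of penalties is modeled on [12], and counting large gradient entries through upper sparse eigenvalues goes back to [27].

**Pathwise coordinate methods.** The closest work is [28]. Its algorithm, PICASSO, admits one coordinate per gradient evaluation in its middle loop. It requires sparse eigenvalues of order $s+2\tilde s$, with $\tilde s\ge(484\kappa^2+100\kappa)s$, and a grid with $\lambda_k/\lambda_{k-1}\ge0.96$. That paper also analyzes a randomized rule and a truncated cyclic rule. The truncated rule skips small violations, so that each admitted coordinate lowers the objective by a definite amount. Proposition 13 makes the truncation unnecessary. Our improvements are in the orders of magnitude; the numerical constants below are large and have not been optimized.

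### 1.5 Paper organization

Sec. 2 states the assumptions and results. Sec. 3 proves them, with supporting proofs in the appendices. Sec. 4 concludes.

## 2 Convergence Analysis

### 2.1 Problem setup and main assumptions

**Assumption 1 (Penalty).** There is $\alpha\in[0,1)$ such that, for all $\lambda,\lambda'>0$:

(a) $p_\lambda$ is even, $\lambda$-Lipschitz and nondecreasing on $[0,\infty)$, with $p_\lambda(0)=0$ and right derivative $\lambda$ at $0$;

(b) $p_\lambda(t)+\alpha t^2/2$ is convex;

(c) $p_\lambda-p_{\lambda'}$ is $2|\lambda-\lambda'|$-Lipschitz.

The Lasso satisfies this with $\alpha=0$. It also holds for MCP [26], where $p_\lambda'(t)=(\lambda-\alpha t)_+$ for $t>0$, and for SCAD [5], where $p_\lambda'(t)=\min\{\lambda,((1+\alpha)\lambda-\alpha t)_+\}$.

Let $\partial p_\lambda(t)$ be the interval between the one-sided derivatives at $t$, and put $\partial_jF_\lambda(\theta)=\nabla_j\mathcal L(\theta)+\partial p_\lambda(\theta_j)$. The optimality residual is
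$$\omega_\lambda(\theta)=\max_j\operatorname{dist}\big(0,\partial_jF_\lambda(\theta)\big).$$

**Assumption 2 (Restricted strong convexity and smoothness, RSC/RSM).** There are $0<\mu\le1-\alpha$ and $L\ge1$ such that
$$(\mu+\alpha)\|u\|^2-\tau_\mu\|u\|_1^2\le\|u\|_H^2\le L\|u\|^2+\tau_g\|u\|_1^2\qquad\forall u\in\mathbb R^d,\tag{5}$$
where $0\le\tau_\mu,\tau_g\le\tau\triangleq10^{-5}\mu/s$.

Set $\kappa=L/\mu$ and $\bar s=25000\,\kappa s$. The next condition is used only for exact convergence.

**Assumption 3 (Sparse eigenvalue).** Every $2\bar s$-sparse $u$ satisfies $\|u\|_H^2\ge(\mu+\alpha)\|u\|^2$.

**Remark 4.** Assumptions 2 and 3 both hold if $(\mu+\alpha)\|u\|^2\le\|u\|_H^2\le L\|u\|^2$ for all $q$-sparse $u$, for some integer $q\ge1+10^5\kappa s$. See Appendix D.

### 2.2 Convergence under RSC/RSM

Define
$$\Gamma=L\lceil\log_2(2/\tau)\rceil,\qquad Q=\frac{300\,\Gamma^2}{(1-\alpha)\mu}=O\Big(\frac{\kappa L\log^2(2s/\mu)}{1-\alpha}\Big).\tag{6}$$
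For each $\lambda$, let
$$r_\lambda=\frac{s\lambda}\mu,\qquad B_\lambda=\{\theta:\|\theta-\theta^*\|_1\le80r_\lambda\},\qquad \hat\theta_\lambda\in\arg\min_{B_\lambda}F_\lambda,\qquad G_\lambda=F_\lambda-F_\lambda(\hat\theta_\lambda).$$
The ball is used only in the analysis. We will see that $\hat\theta_\lambda$ lies in its interior, so it is a local minimizer of $F_\lambda$, and a global one for the Lasso. Put $\nu_\lambda=0$ if Assumption 3 holds, and $\nu_\lambda=12000\,\tau_\mu r_\lambda^2$ otherwise.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\lambda_K\ge4\|\nabla\mathcal L(\theta^*)\|_\infty$. Suppose that each stage $k$ of PCD continues at least until it has either performed*
$$T_k=2\lceil Q\log(1+70\delta_k)\rceil$$
*full sweeps or reached a point with $\omega_{\lambda_k}\le\lambda_k/100$. Then the following hold in every stage, with $\lambda=\lambda_k$.*

*(i) All iterates lie in $B_\lambda$. After $t$ full sweeps, interleaved with any number of other sweeps,*
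$$G_\lambda(\theta)\le36\,\frac{s\lambda^2}\mu\,e^{-\lfloor t/2\rfloor/Q}+\nu_\lambda.\tag{7}$$
*After $t$ consecutive sweeps over one set $A$, the same bound holds for $F_\lambda(\theta)-\min_{B_\lambda\cap\mathbb R^A}F_\lambda$.*

*(ii) Every sweep ends at an $\bar s(1+Q/\kappa)$-sparse point, and all but at most $Q/\kappa$ sweeps end at an $\bar s$-sparse point. The vector $\hat\theta_\lambda$ is $\bar s$-sparse. Every $\bar s$-sparse iterate satisfies $\|\theta-\hat\theta_\lambda\|^2\le2(G_\lambda(\theta)+\nu_\lambda)/\mu$.*

*(iii) The output of the stage satisfies $\|\theta-\theta^*\|\le5\sqrt s\,\lambda/\mu$ and $\|\theta-\theta^*\|_1\le6s\lambda/\mu$.*

The tolerance $\nu_\lambda$ is a fraction $O(s\tau_\mu/\mu)$ of the statistical scale $s\lambda^2/\mu$. Under Assumption 3 it vanishes.

**Corollary 6.** *In the setting of Theorem 5, let Assumption 3 also hold.*

*(a) The minimizer $\hat\theta_{\lambda_k}$ is unique. For $\varepsilon\le1/2$, stage $k$ reaches $G_{\lambda_k}\le\varepsilon s\lambda_k^2/\mu$ within $O(Q\log(1/\varepsilon))$ full sweeps.*

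*(b) The test $\omega_{\lambda_k}\le\lambda_k/100$ is met within $O(Q\log(Qs))$ full sweeps.*

*(c) Suppose that $p_{\lambda_K}$ is constant on $[\gamma\lambda_K,\infty)$, as it is for MCP and SCAD. Let $\theta^o$ be the least-squares estimator supported on $S$. If $\|\nabla\mathcal L(\theta^o)\|_\infty\le\lambda_K/4$ and $\min_{j\in S}|\theta^o_j|>\gamma\lambda_K$, then $\hat\theta_{\lambda_K}=\theta^o$.*

• **Iteration complexity.** Since $1+70\delta\le(1+\delta)^{70}$, we have $\sum_kT_k\le2K+140\,Q\log(\lambda_0/\lambda_K)$, which is (4). On a fine grid, two full sweeps per level suffice. The residual test requires no knowledge of $s$, $\mu$ or $L$.

• **Dependence on the conditioning.** The factor $\kappa L$ is inherent in cyclic updates. If $d=s$ and the Lasso solution has no zero entry, the iteration near the solution is Gauss–Seidel on a quadratic. The lower bound of [20] then shows that the contraction behind (7), which holds from every point near the solution, is optimal up to the squared logarithm.

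### 2.3 Guarantees under random designs

**Assumption 7.** The matrix $Z\in\mathbb R^{N\times d}$, $d\ge2$, has independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma_{jj}=1$. The design $X$ is obtained by rescaling the columns of $Z$ to norm $\sqrt N$. The vector $\theta^*$ is fixed, and $n\sim\mathcal N(0,\sigma^2I)$ is independent of $Z$. With $\sigma_{\min}>0$ and $\sigma_{\max}$ the extreme eigenvalues of $\Sigma$, set $\mu=\sigma_{\min}/16$ and $L=8\sigma_{\max}$. The penalty satisfies Assumption 1 with $\alpha\le\mu$.

Let $\Lambda$ be the spectral norm of the matrix $(|\Sigma_{ij}|)$.

**Theorem 8.** *Under Assumption 7, let $\lambda_K\ge8\sigma\sqrt{\log d/N}$ and $N\ge Cs\log d/\mu$. With probability at least $1-C/d$, the following hold simultaneously for all choices of sets and orders.*

*(a) Theorem 5 applies with $\tau_\mu=O(\log d/N)$.*

*(b) If also $N\ge C\kappa s\log d$, then Assumption 3 holds, and Theorem 5 and Corollary 6 remain valid with $\Gamma=8\Lambda$. In that case $Q=O(\Lambda^2/\mu)$.*

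The next result shows that warm starts cannot be dropped.

**Theorem 9.** *Under Assumption 7, let $\Sigma=I$ and $\|\theta^*\|\ge\sigma$. Fix $\lambda>0$ such that $\epsilon\triangleq\lambda\sqrt N/\|\theta^*\|<1$. Perform sweeps on $F_\lambda$ from $0$, and suppose that the first $\lceil N\log(1/\epsilon)\rceil$ updates visit a fixed list of distinct coordinates outside $S$. With probability at least $0.9$, every iterate of the first $\lfloor(1-\alpha)/(560\epsilon)\rfloor$ sweeps satisfies $\|\theta-\theta^*\|\ge\|\theta^*\|/2$.*

• **Scalability with the dimension.** For $\Sigma=I$, or $\Sigma_{ij}=\rho^{|i-j|}$ with fixed $|\rho|<1$, both $\Lambda$ and $1/\mu$ are bounded. Take $N\gtrsim s\log d$, $\delta_k=1$ and $\lambda_K=8\sigma\sqrt{\log d/N}$. Then PCD attains squared error $O(\sigma^2s\log d/N)$ in $O(Nd\log(\lambda_0/\lambda_K))$ operations, and its sweeps end at $O(s)$-sparse points.

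• **Warm versus cold starts.** Take $\Sigma=I$, $\sigma=1$, $s=\lceil\sqrt d\rceil$, $N=\lceil Cs\log d\rceil$ and $\lambda=8\sqrt{\log d/N}$. Let the last $s$ entries of $\theta^*$ equal $1$, and use the order $1,\dots,d$. With high probability $\|\nabla\mathcal L(0)\|_\infty\le\|y\|/\sqrt N=O(\sqrt s)$, so the path reaches error $O(1)$ in $O(\log d)$ sweeps. By Theorem 9, for large $d$ a cold start still has error at least $\sqrt s/2$ after $c\,d^{1/4}/\sqrt{\log d}$ sweeps.

## 3 Proof of Main Results

### 3.1 Preliminaries

In Secs. 3.1 and 3.2, Assumptions 1 and 2 hold and $\lambda\ge4\|\nabla\mathcal L(\theta^*)\|_\infty$ is fixed. We drop the subscript $\lambda$. Note that
$$\tau r=10^{-5}\lambda,\qquad \nu\le0.12\,\lambda r,\qquad 2\bar s\tau=L/2.$$
Define
$$\|u\|_*=\sqrt L\,\|u\|+\sqrt\tau\,\|u\|_1.$$
By (5) and the last identity above,
$$\|u\|_H\le\|u\|_*\ \text{ for all }u,\qquad \|u\|_*\le2\sqrt L\,\|u\|\ \text{ for }2\bar s\text{-sparse }u.\tag{8}$$

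Assumption 1 gives $\partial p(0)=[-\lambda,\lambda]$. For $\xi\in\partial p(t)$ it gives $|\xi|\le\lambda$ and
$$p(t')\ge p(t)+\xi(t'-t)-\tfrac\alpha2(t'-t)^2,\qquad |\xi|\ge\lambda-\alpha|t|\ \text{ if }t\ne0.\tag{9}$$
The second inequality follows from monotonicity of the subdifferential of $p(t)+\alpha t^2/2$. Consequently, if $u\in\mathbb R^A$ and $w_j\in\partial_jF(\theta)$ for all $j\in A$, then
$$F(\theta+u)\ge F(\theta)+w^\top u+\tfrac\mu2\|u\|^2-\tfrac{\tau_\mu}2\|u\|_1^2.\tag{10}$$
The last term can be omitted if Assumption 3 holds and $u$ is $2\bar s$-sparse.

The function $F$ is $(1-\alpha)$-strongly convex in each coordinate. An update therefore leaves coordinate $j$ unchanged exactly when $0\in\partial_jF(\theta)$. It follows that *every full sweep coincides with a sweep over $[d]$*: visit the omitted coordinates first, and none of them moves.

The next lemma confines the iterates without a side constraint.

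**Lemma 10.** *For $\theta\in B$ and $h=\theta-\theta^*$,*
$$G(\theta)\ge\tfrac\mu2\|h\|^2-2\lambda\sqrt s\,\|h\|+\tfrac\lambda2\|h\|_1\ge\tfrac\lambda2\|h\|_1-2\lambda r.\tag{11}$$
*The set $\mathcal C=\{\theta\in B:G(\theta)\le36\lambda r\}$ is invariant under updates, and its points satisfy*
$$\|h\|_1\le76r,\qquad\|h\|_H^2\le262\,\lambda r.\tag{12}$$

*Proof.* See Appendix A. ∎

In particular $\|\hat\theta-\theta^*\|_1\le4r$, so $\hat\theta$ is interior to $B$. Any two points of $\mathcal C$ are within $152r$ of each other in $\ell_1$, and $152^2/2<12000$. Hence, if $\theta$ and $\theta+u$ are $\bar s$-sparse points of $\mathcal C$, inequality (10) becomes
$$F(\theta+u)\ge F(\theta)+w^\top u+\tfrac\mu2\|u\|^2-\nu.\tag{13}$$

### 3.2 Analysis of the error dynamics

The analysis has three steps. We first write a run as a descent step with a tracking error. We then bound that error along approximately sparse directions. Finally, we use the bound twice, once to count nonzero entries and once to contract the gap.

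#### 3.2.1 Inexact descent

For a total order $\prec$ on $[d]$ and a matrix $M$, let $U_\prec(M)$ have entries $M_{ij}\mathbf 1\{i\prec j\}$. Given a run, extend its visiting order arbitrarily to $[d]$ and write $U=U_\prec(H)$.

**Proposition 11.** *Let a run visit the set $J$ and move $\theta$ to $\theta^+=\theta+\Delta$. Then*
$$F(\theta)-F(\theta^+)\ge\tfrac{1-\alpha}2\|\Delta\|^2,\tag{14}$$
$$(U\Delta)_j\in\partial_jF(\theta^+)\qquad\text{for all }j\in J.\tag{15}$$

*Proof.* By strong convexity in coordinate $j$, its update lowers $F$ by at least $(1-\alpha)\Delta_j^2/2$. Summing gives (14). Let $\theta^{(j)}$ be the point just after that update. Then $0\in\nabla_j\mathcal L(\theta^{(j)})+\partial p(\theta_j^+)$. Moreover,
$$\nabla_j\mathcal L(\theta^+)-\nabla_j\mathcal L(\theta^{(j)})=\sum_{i\succ j}H_{ji}\Delta_i=(U\Delta)_j,$$
which gives (15). ∎

#### 3.2.2 Bounding the tracking error in high dimension

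**Limitation of norm bounds.** The usual analysis bounds $U\Delta$ through $\|U\|$. However, $H=I+U+U^\top$ has trace $d$ and rank at most $N$, so $\|U\|\ge(d/N-1)/2$ for every design. Restricting $U$ to the active coordinates would be circular, since their number is what we need to bound.

**A bound along sparse directions.** Following [13], we keep the inner product instead.

**Proposition 12.** *With $\Gamma$ as in (6), every order $\prec$ and all $u,v\in\mathbb R^d$ satisfy*
$$|u^\top U_\prec(H)\,v|\le\Gamma\|u\|\|v\|+4\|u\|_*\|v\|_*.\tag{16}$$

*Proof.* See Appendix B. ∎

From here on, we use only two properties of $\Gamma$: inequality (16) and $\Gamma\ge L$.

#### 3.2.3 Combining the error dynamics

Call a run *short* if
$$\|\Delta\|^2\le\eta\triangleq\frac{\kappa s\lambda^2}{\Gamma^2},$$
and *long* otherwise. The definition of $Q$ gives
$$\tfrac{1-\alpha}2\,\eta=\frac{150\,\kappa\lambda r}{Q}.\tag{17}$$

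**Proposition 13.** *Consider a run that starts in $\mathcal C$. At its end, at most $\bar s(1+\|\Delta\|^2/\eta)$ of the visited coordinates are nonzero. If the run is short, at most $\bar s-1$ of them are.*

*Proof.* See Appendix C. ∎

The proposition applies in particular to a pass over the inactive coordinates, which is the step singled out in [28]. For a sweep, it bounds the entire support of the endpoint.

Fix $A$ with $\mathcal C\cap\mathbb R^A\ne\emptyset$, and let $\hat\theta_A$ minimize $F$ over $B\cap\mathbb R^A$. Then $\hat\theta_A\in\mathcal C$. By Lemma 10 and (14), no update of a coordinate in $A$ can move $\hat\theta_A$. A sweep over $A$ from this point thus has $\Delta=0$, and Proposition 13 shows that $\hat\theta_A$ is $\bar s$-sparse. Define
$$G_A(\theta)=F(\theta)-F(\hat\theta_A),\qquad V_A(\theta)=(G_A(\theta)-\nu)_+.$$
Updates never increase $V_A$, and $V_A\le G\le36\lambda r$ on $\mathcal C$.

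**Proposition 14.** *Let $\theta^-\in\mathcal C\cap\mathbb R^A$. Suppose that a sweep over a subset of $A$ moves $\theta^-$ to $\theta$, and a sweep over $A$ then moves $\theta$ to $\theta^+$. Then*
$$V_A(\theta^+)\le(1-1/Q)\,V_A(\theta^-).$$

*Proof.* Suppose that one of the sweeps is long. By (14) and (17), $F$ decreases by at least $150\kappa\lambda r/Q\ge V_A(\theta^-)/Q$, and the claim follows.

Suppose that both are short. Then $\theta$ and $\theta^+$ are $\bar s$-sparse, so $\Delta=\theta^+-\theta$ and $u=\theta^+-\hat\theta_A$ are $2\bar s$-sparse. By (16) and (8),
$$|u^\top U\Delta|\le(\Gamma+16L)\|u\|\|\Delta\|\le17\,\Gamma\|u\|\|\Delta\|.$$
By (15), we may apply (13) at $\theta^+$, in the direction $-u$, with $w=U\Delta$. Together with (14), this gives
$$G_A(\theta^+)-\nu\le17\,\Gamma\|u\|\|\Delta\|-\tfrac\mu2\|u\|^2\le\frac{289\,\Gamma^2}{2\mu}\|\Delta\|^2\le(Q-1)\big(G_A(\theta)-G_A(\theta^+)\big).$$
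Rearranging yields $G_A(\theta^+)-\nu\le(1-1/Q)(G_A(\theta)-\nu)$. Since $V_A(\theta)\le V_A(\theta^-)$, the claim follows. ∎

### 3.3 Linear convergence under RSC/RSM (Proof of Theorem 5)

We show by induction on $k$ that the output $\theta$ of stage $k$ satisfies
$$\theta\in B_{\lambda_k},\qquad G_{\lambda_k}(\theta)\le\lambda_kr_{\lambda_k}.\tag{18}$$

**Stage 0.** Let $\lambda=\lambda_0$. Since $H\theta^*=\nabla\mathcal L(\theta^*)-\nabla\mathcal L(0)$, condition (5) gives
$$\frac\mu{2s}\|\theta^*\|_1^2\le\|\theta^*\|_H^2\le\tfrac54\lambda\|\theta^*\|_1.$$
Thus $\|\theta^*\|_1\le2.5r$. It follows that $0\in B$ and $\|\hat\theta\|_1\le6.5r$. By (3), we can apply (10) at $0$ with $w=0$. This gives $G(0)\le\frac\tau2(6.5r)^2\le\lambda r$.

**Changing the level.** Let $\lambda=\lambda_k$, $\delta=\delta_k$ and $\lambda'=(1+\delta)\lambda$. Suppose that $\theta$ satisfies (18) at level $\lambda'$. By (11), $\|\theta-\theta^*\|_1\le6r_{\lambda'}\le12r$. Hence $\theta\in B$ and $\|\theta-\hat\theta\|_1\le16r$. Assumption 1(c) and $\hat\theta\in B\subseteq B_{\lambda'}$ give
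$$G(\theta)\le F_{\lambda'}(\theta)-F_{\lambda'}(\hat\theta)+32\delta\lambda r\le\big((1+\delta)^2+32\delta\big)\lambda r\le(1+35\delta)\lambda r.\tag{19}$$
The stage therefore starts in $\mathcal C$, and it stays there by Lemma 10.

**Part (i).** Pair the second, fourth, sixth, … full sweep with the sweep immediately before it. These pairs are disjoint. By Proposition 14 with $A=[d]$, after $t$ full sweeps $V_{[d]}$ is at most $e^{-\lfloor t/2\rfloor/Q}$ times its initial value. This proves (7). Pairing consecutive sweeps over $A$ proves the second claim.

**Part (ii).** The objective decreases by at most $36\lambda r$ during the stage. By (14) and (17), the sum of $\|\Delta\|^2/\eta$ over all its sweeps is at most $Q/\kappa$. Proposition 13 gives both sparsity claims for the iterates, and the sparsity of $\hat\theta$ was shown in Sec. 3.2.3. The distance bound is (13) at $\hat\theta$ with $w=0$.

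**Closing the induction.** Since $\nu\le\lambda r/2$, inequality (19) shows that the initial value of $V_{[d]}$ is at most $(1+70\delta)(\lambda r-\nu)$. After $T_k$ full sweeps we therefore have $G\le\lambda r$.

Suppose instead that the stage reaches a point with $\omega(\theta)\le\lambda/100$. Then $\|\theta-\hat\theta\|_1\le76r+4r$, and (10) gives
$$G(\theta)\le\frac\lambda{100}\cdot80r+\frac\tau2(80r)^2\le\lambda r.$$
Further sweeps only decrease $G$, so (18) holds in both cases.

**Part (iii).** By (18) and (11), $\|h\|_1\le6r$, and $x=\mu\|h\|/(\lambda\sqrt s)$ satisfies $x^2/2-2x\le1$. Hence $x\le5$. ∎

**Proof of Corollary 6.** (a) Any two minimizers over $B$ are $\bar s$-sparse and stationary, so they coincide by (13) with $\nu=0$. The number of sweeps follows from (7).

(b) By (7), after $O(Q\log(Qs))$ full sweeps we have $G\le(1-\alpha)\lambda^2/(8\cdot10^4\,\Gamma^2)$. By (14), every later sweep has $\|\Delta\|\le\lambda/(200\Gamma)$ and is short. The second of the later full sweeps thus has a $2\bar s$-sparse step $\Delta$. Let $\Delta^{\succ j}$ be the restriction of $\Delta$ to the coordinates visited after $j$. Since $H_{jj}=1$, (8) gives
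$$|(U\Delta)_j|=|e_j^\top H\Delta^{\succ j}|\le\|\Delta^{\succ j}\|_H\le2\sqrt L\,\|\Delta\|\le\lambda/100.$$
The claim follows from (15).

(c) Continue the last stage indefinitely with full sweeps. By Theorem 5, their endpoints converge to $\hat\theta_{\lambda_K}$. The theorem uses $\theta^*$ only through its sparsity and the bound on $\nabla\mathcal L(\theta^*)$, so it also applies with $\theta^o$ in its place. Hence the same limit minimizes $F$ over a ball around $\theta^o$.

The hypotheses give $0\in\partial_jF(\theta^o)$ for all $j$. By (10) and Assumption 3,
$$0\ge F(\hat\theta_{\lambda_K})-F(\theta^o)\ge\tfrac\mu2\|\hat\theta_{\lambda_K}-\theta^o\|^2.\qquad∎$$

### 3.4 Linear convergence under random designs (Proof of Theorem 8)

Let $\widehat\Sigma=Z^\top Z/N$. We use the following result of [17], in the form stated in [1, 13].

**Proposition 15.** *There is a universal constant $c_1$ such that, with probability at least $1-Ce^{-cN}$, all $u\in\mathbb R^d$ satisfy*
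$$\tfrac12\|u\|_\Sigma^2-c_1\tfrac{\log d}N\|u\|_1^2\le\|u\|_{\widehat\Sigma}^2\le2\|u\|_\Sigma^2+c_1\tfrac{\log d}N\|u\|_1^2.$$

For $N\ge Cs\log d/\mu$, we have $4c_1\log d/N\le\tau$. Taking $u=e_j$ shows that $\widehat\Sigma_{jj}\in[1/4,4]$. Put $\tilde u_j=u_j/\widehat\Sigma_{jj}^{1/2}$. Then
$$\|u\|_H=\|\tilde u\|_{\widehat\Sigma},\qquad u^\top U_\prec(H)v=\tilde u^\top U_\prec(\widehat\Sigma)\tilde v,\qquad\tfrac12|u_j|\le|\tilde u_j|\le2|u_j|.\tag{20}$$
Since $\mu+\alpha\le\sigma_{\min}/8\le1$, Assumption 2 holds with $\tau_\mu=\tau_g=4c_1\log d/N$.

Each $\nabla_j\mathcal L(\theta^*)$ has law $\mathcal N(0,\sigma^2/N)$. By a union bound, $\|\nabla\mathcal L(\theta^*)\|_\infty\le2\sigma\sqrt{\log d/N}$ with probability at least $1-2/d$. This proves (a).

For (b), note that $8\Lambda\ge L$. It remains to verify Assumption 3, and (16) with $\Gamma=8\Lambda$. This is done in Appendix E. ∎

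### 3.5 Slow convergence from a cold start (Proof of Theorem 9)

The first updates fit the response with irrelevant columns, as in the randomized Kaczmarz method [18]. The objective is then too small to allow large steps on $S$.

Write $b=\|\theta^*\|$ and $J=\lceil N\log(1/\epsilon)\rceil$, so that $N\lambda^2=\epsilon^2b^2$. Let $x_1,\dots,x_J$ be the visited columns divided by $\sqrt N$. They are independent, uniform on the unit sphere, and independent of $y$. Let $t_j$ be the value assigned by the $j$-th update, and put
$$R_0=y/\sqrt N,\qquad R_j=R_{j-1}-t_jx_j,\qquad a_j=x_j^\top R_{j-1}.$$

The number $t_j$ minimizes $\frac12(t-a_j)^2+p(t)$. Therefore $|t_j|\le|a_j|$ and $|a_j-t_j|\le\lambda$, and
$$\|R_j\|^2=\|R_{j-1}\|^2-a_j^2+(a_j-t_j)^2\le\|R_{j-1}\|^2-a_j^2+\lambda^2.$$
Independence gives $\mathbb Ea_j^2=\mathbb E\|R_{j-1}\|^2/N$. Also $\mathbb E\|R_0\|^2=b^2+\sigma^2\le2b^2$. Hence
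$$\mathbb E\|R_j\|^2\le2b^2e^{-j/N}+N\lambda^2,\qquad\mathbb E|t_j|\le b\sqrt{2/N}\,e^{-(j-1)/(2N)}+\lambda.$$

We have $\sum_{j\ge0}e^{-j/(2N)}\le3N$ and $J\lambda^2\le\epsilon^2(1+\log(1/\epsilon))b^2\le\epsilon b^2$. After $J$ updates, therefore,
$$\mathbb EF\le\tfrac12\mathbb E\|R_J\|^2+\lambda\sum_{j\le J}\mathbb E|t_j|\le\big(\tfrac32+3\sqrt2+1\big)\epsilon b^2\le7\epsilon b^2.$$
By Markov's inequality, $F\le70\epsilon b^2$ at this point with probability at least $0.9$.

Since $F\ge0$, inequality (14) shows that the squares of all later increments sum to at most $140\epsilon b^2/(1-\alpha)$. The coordinates in $S$ are still zero, and each is updated at most $t$ times in $t$ sweeps. By Cauchy–Schwarz,
$$\sum_{j\in S}\theta_j^2\le\frac{140\,\epsilon b^2t}{1-\alpha}\le\frac{b^2}4\qquad\text{for }t\le\frac{1-\alpha}{560\epsilon}.$$
This implies $\|\theta-\theta^*\|\ge b/2$. ∎

## 4 Conclusion

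Pathwise coordinate descent with the ordinary cyclic rule stays sparse and converges linearly, at a rate independent of the ambient dimension. The design conditions match, in order, those known for gradient methods. Warm starts are necessary for this rate, while greedy or truncated selection is not.

The results concern least squares at penalty levels above the noise. They are dimension-free only when $L$ is, which excludes designs with a strong common factor. Such designs, and generalized linear models, remain to be treated.

## Appendix A: Proof of Lemma 10

Since $\mathcal L$ is quadratic and $\|\nabla\mathcal L(\theta^*)\|_\infty\le\lambda/4$,
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\tfrac12\|h\|_H^2-\tfrac\lambda4\|h\|_1.\tag{21}$$
For $j\notin S$, (9) gives $p(\theta_j)\ge\lambda|h_j|-\alpha h_j^2/2$. For $j\in S$, we have $p(\theta_j)-p(\theta_j^*)\ge-\lambda|h_j|$. Combining these with (5) and $\sum_{j\in S}|h_j|\le\sqrt s\|h\|$ yields
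$$F(\theta)-F(\theta^*)\ge\tfrac\mu2\|h\|^2-\tfrac\tau2\|h\|_1^2+\tfrac{3\lambda}4\|h\|_1-2\lambda\sqrt s\,\|h\|.$$
On $B$ we have $\tau\|h\|_1\le\lambda/2$, and $G(\theta)\ge F(\theta)-F(\theta^*)$ because $\theta^*\in B$. This proves the first inequality in (11). Minimizing over $\|h\|$ proves the second.

For $\theta\in\mathcal C$, (11) gives $\|h\|_1\le76r$. By (21) and the Lipschitz property of $p$,
$$\tfrac12\|h\|_H^2\le G(\theta)+\tfrac54\lambda\|h\|_1\le131\,\lambda r.$$
This proves (12).

Finally, consider an update from $\theta\in\mathcal C$. It moves along a segment on which $F$ is convex and is minimized at the endpoint, so $F\le F(\theta)$ on the whole segment. If the segment left $B$, it would contain a point of $\mathcal C$ with $\|h\|_1=80r$. This contradicts (12). ∎

## Appendix B: Proof of Proposition 12

Dyadic splitting of a triangle is classical for triangular truncation and for Gauss–Seidel; see [10, 16]. Choosing the pieces by mass is the device of Christ and Kiselev [4].

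Assume $u,v\ne0$, and relabel the coordinates so that $\prec$ is the natural order. Tile $[0,1)$ from left to right by intervals $I_1^v,I_1^u,I_2^v,I_2^u,\dots$, where
$$|I_j^u|=\frac{|u_j|}{2\|u\|_1},\qquad|I_j^v|=\frac{|v_j|}{2\|v\|_1}.$$
Define $f=2\|u\|_1\operatorname{sign}(u_j)e_j$ on $I_j^u$, and $f=0$ elsewhere. Define $g$ in the same way from $v$ and the intervals $I_j^v$. The interval $I_i^u$ lies to the left of $I_j^v$ if $i<j$, and to its right otherwise. Therefore
$$u^\top U_\prec(H)v=\iint_{x<x'}f(x)^\top Hg(x')\,dx\,dx'.\tag{22}$$

For an interval $I$, put $u^I=\int_If$ and $v^I=\int_Ig$. Let $\mathcal D_m$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-m}$. For each $j$, the numbers $u_j^I$ with $I\in\mathcal D_m$ have a common sign and sum to $u_j$. Hence
$$\sum_{I\in\mathcal D_m}\|u^I\|^2\le\|u\|^2,\qquad\sum_{I\in\mathcal D_m}\|u^I\|_1=\|u\|_1,\qquad\|u^I\|_1\le2^{1-m}\|u\|_1.$$
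The upper bound in (5) now gives
$$\Big(\sum_{I\in\mathcal D_m}\|u^I\|_H^2\Big)^{1/2}\le a_m(u)\triangleq\sqrt L\,\|u\|+2^{(1-m)/2}\sqrt\tau\,\|u\|_1,\tag{23}$$
and likewise for $v$.

Let $M=\lceil\log_2(2/\tau)\rceil$. The triangle $\{x<x'\}$ is the disjoint union of two kinds of sets:

- the squares $I\times I'$, where $1\le m\le M$ and $I,I'\in\mathcal D_m$ are the left and right halves of an interval in $\mathcal D_{m-1}$;
- $2^M$ triangles along the diagonal, of total area $2^{-M-1}$.

By Cauchy–Schwarz and (23), the squares of level $m$ contribute to (22) at most
$$\sum\|u^I\|_H\|v^{I'}\|_H\le a_m(u)\,a_m(v)$$
in absolute value. Since $|H_{ij}|\le1$, the integrand is bounded by $4\|u\|_1\|v\|_1$. The diagonal triangles thus contribute at most $2^{1-M}\|u\|_1\|v\|_1\le\tau\|u\|_1\|v\|_1$.

Using $\sum_{m\ge1}2^{(1-m)/2}\le4$ and $\sum_{m\ge1}2^{1-m}=2$, we obtain
$$|u^\top U_\prec(H)v|\le ML\|u\|\|v\|+4\sqrt{L\tau}\,\big(\|u\|_1\|v\|+\|u\|\|v\|_1\big)+3\tau\|u\|_1\|v\|_1.$$
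This implies (16). ∎

## Appendix C: Proof of Proposition 13

**Short runs.** Let $\theta^+$ be the endpoint and $h=\theta^+-\theta^*$. Among the visited coordinates with $\theta_j^+\ne0$, at most $s$ belong to $S$. By (12), at most $152s/\mu$ lie outside $S$ and have $|\theta_j^+|\ge\lambda/2$. Let $T$ be the set of the remaining ones, and let $m=|T|$.

For $j\in T$, (15) gives
$$(U\Delta)_j=\nabla_j\mathcal L(\theta^*)+(Hh)_j+\xi_j,\qquad\xi_j\in\partial p(\theta_j^+).$$
By (9), $|\xi_j|\ge\lambda/2$. Hence $|(U\Delta-Hh)_j|\ge\lambda/4$.

Let $z$ equal the sign of $U\Delta-Hh$ on $T$, and zero elsewhere. By (16) and (8),
$$\frac{m\lambda}4\le z^\top U\Delta-z^\top Hh\le\Gamma\sqrt m\,\|\Delta\|+\|z\|_*\big(4\|\Delta\|_*+\|h\|_H\big).\tag{24}$$

Since the run is short and $\Gamma\ge L$, we have $\Gamma\|\Delta\|\le\lambda\sqrt{\kappa s}$ and $\sqrt L\,\|\Delta\|\le\sqrt{\lambda r}$. Both ends of the run lie in $\mathcal C$, so
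$$\sqrt\tau\,\|\Delta\|_1\le152\sqrt{10^{-5}\lambda r}\le\tfrac12\sqrt{\lambda r}.$$
With (12), this gives $4\|\Delta\|_*+\|h\|_H\le23\sqrt{\lambda r}$. Moreover,
$$\|z\|_*\sqrt{\lambda r}=\lambda\sqrt{\kappa sm}+\sqrt{10^{-5}}\,\lambda m.$$

Substituting in (24) and using $23\sqrt{10^{-5}}\le1/12$, we get
$$\frac m4\le24\sqrt{\kappa sm}+\frac m{12}.$$
Thus $m\le144^2\kappa s$. Since $1\le1/\mu\le\kappa$, the total count is at most $(1+152+144^2)\kappa s\le\bar s-1$.

**General runs.** Cut the run into consecutive pieces, closing a piece as soon as the sum of its squared increments exceeds $\eta$. There are at most $\|\Delta\|^2/\eta$ closed pieces, followed by at most one short piece. A closed piece without its last update is a short run, and it starts in $\mathcal C$ by Lemma 10. Each piece therefore leaves at most $\bar s$ of its own coordinates nonzero. These coordinates do not change again during the run, so summing over the pieces proves the claim. ∎

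## Appendix D: Proof of Remark 4

This is the transfer principle of Oliveira [15], whose short proof we include. Let $M$ be either $H-(\mu+\alpha)I$ or $LI-H$. Then $v^\top Mv\ge0$ for all $q$-sparse $v$, and $M_{jj}\le L$.

Given $u\ne0$, let $v$ be the average of $q$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. Then
$$0\le\mathbb E\,v^\top Mv\le(1-1/q)\,u^\top Mu+L\|u\|_1^2/q.$$
Hence (5) holds with $\tau_\mu=\tau_g=L/(q-1)\le\tau$. Testing the hypothesis at $e_j$ gives $\mu+\alpha\le1\le L$. Assumption 3 holds because $q\ge2\bar s$. ∎

## Appendix E: Supplement to the proof of Theorem 8

Let $q=\lceil L/\tau\rceil=\lceil10^5\kappa s\rceil$. Then $q\ge2\bar s$, and we may assume $N\ge Cq\log d$. The concentration and covering facts used below are in [23].

**Assumption 3.** For a set $J$ of $\min(q,d)$ columns, the matrix $Z_J\Sigma_{JJ}^{-1/2}$ is standard Gaussian. Its smallest singular value is at least $\sqrt N-\sqrt q-t$ with probability at least $1-2e^{-t^2/2}$. Take $t=\sqrt N/8\ge\sqrt q$ and a union bound over the at most $d^q$ sets. With probability at least $1-2e^{-cN}$, every $q$-sparse $u$ then satisfies $\|u\|_{\widehat\Sigma}^2\ge\frac12\sigma_{\min}\|u\|^2$. Assumption 3 follows from (20).

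**Inequality (16).** Fix an ordered list of $\min(2q,d)$ distinct coordinates, and unit vectors $u,v$ supported on it. Let $W_{ij}=u_iv_j\mathbf 1\{i\prec j\}$, so that $\|W\|_F\le1$. Let $(a_l)$ be the eigenvalues of the symmetric part of $\Sigma^{1/2}W\Sigma^{1/2}$. Then $\sum_la_l^2\le\sigma_{\max}^2$, and $u^\top U_\prec(\widehat\Sigma-\Sigma)v$ has the law of
$$\frac1N\sum_{i=1}^N\sum_la_l\,(g_{il}^2-1),$$
where the $g_{il}$ are independent standard normal variables. By Bernstein's inequality, its absolute value exceeds $\sigma_{\max}$ with probability at most $2e^{-cN}$.

There are at most $d^{2q}$ ordered lists, and the unit sphere of each has a $1/4$-net with at most $9^{2q}$ points. Passing from the nets to the spheres costs a factor $2$. With probability at least $1-2(81d)^{2q}e^{-cN}\ge1-C/d$, therefore,
$$|u^\top U_\prec(\widehat\Sigma-\Sigma)v|\le2\sigma_{\max}\|u\|\|v\|$$
for all orders and all $q$-sparse $u,v$.

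Split an arbitrary $u$ into blocks of $q$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt q\le\|u\|_*/\sqrt L$. Since $2\sigma_{\max}/L=1/4$ and $\|U_\prec(\Sigma)\|\le\Lambda$, all $u,v$ satisfy
$$|u^\top U_\prec(\widehat\Sigma)v|\le\Lambda\|u\|\|v\|+\tfrac14\|u\|_*\|v\|_*.$$
By (20), $|u^\top U_\prec(H)v|\le4\Lambda\|u\|\|v\|+\|u\|_*\|v\|_*$. This implies (16) with $\Gamma=8\Lambda$. ∎
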